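# Learning the Least Convex Set of Probability from Data: The Halting Problem Is the Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A frequentist theory of convex sets of distributions needs a target for estimation, and the natural target is the smallest set that accounts for the data. This paper determines, for finite outcome spaces, how much computational power a data source needs in order to make that target disappear. A convex set is said to *fit* a sequence when the sequence is Martin-Löf random for every small enlargement of the set. If the sequence does not compute the halting problem, a least fitting set exists, and it is given by the relative frequencies along simply described sub-sequences. This happens with probability one for every source computable from an oracle that does not compute the halting problem. The condition is exact. The halting problem computes a sequence of coin biases, each equal to 0.49, 0.5 or 0.51, whose independent flips almost surely have no least fitting set. We also characterize the families of fitting sets that unrestricted independent trials can produce with probability one.

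## 1 Introduction

Walley and Fine [15] studied sequences of trials in which "nature" picks the distribution of each trial from a fixed convex set, or *credal set*. Cozman and Chrisman [3] proposed to estimate this set from relative frequencies along finitely many sub-sequences. They noted that many credal sets can account for the same data, and took the most informative one as the object of interest. Their estimator asymptotically stays inside the generating set. They did not show that a most informative set exists, or that sub-sequences suffice to find it.

Algorithmic randomness makes these questions precise, because it says when a credal set accounts for an individual sequence [4, 5, 11]. Persiau, De Bock and de Cooman [12] ask whether every binary sequence has a smallest interval for which it is almost Martin-Löf random. They prove that it does when the sequence is random for a computable source. But the model of [3, 15] puts no computability restriction on nature.

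This paper finds the exact restriction that is needed. Its goals are:

1. To state the estimation task, and to extend the estimator of [3] to all computable selection rules (Sections 2 and 3).
2. To prove that this estimator gives the least fitting credal set for every sequence that does not compute the halting problem (Section 4).
3. To construct independent trials that almost surely have no least fitting set, and to describe all the families of fitting sets that can arise (Sections 5 and 6).
4. To conclude that an oracle computes a nature that defeats the estimation task if and only if it computes the halting problem (Section 7).
5. To compare these results with earlier work (Section 8).

The outcome space is finite throughout, and the results are asymptotic.

## 2 Convex sets of distributions and supermartingales

Let $\Omega$ be a finite set with at least two outcomes, and let $\Delta$ be the set of distributions on $\Omega$. A distribution $p$ is *positive* if its least value $p_{\min}$ is not zero. A *credal set* is a nonempty closed convex set $K\subseteq\Delta$; single points are allowed. Its upper expectation is
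$$\overline E_K[f]=\max_{p\in K}E_p[f].$$

We write $K^\varepsilon$ for the set of distributions within distance $\varepsilon$ of $K$. A *polytope* always means the convex hull of finitely many rational distributions. For any $K$ and $\varepsilon>0$ there is a polytope between $K^{\varepsilon/2}$ and $K^\varepsilon$, and any such polytope contains a positive distribution.

Let $S$ be a finite ordered set of positions, and let $f$ be a real function on $\Omega^S$. Define $V_K(f)$ by applying $\overline E_K$ to the last position, then to the one before it, and so on. For an event $A$, write $V_K(A)=V_K(1_A)$. We use three properties.

- **(V1)** $V_K$ is monotone, subadditive and positively homogeneous, and it commutes with the addition of constants.
- **(V2)** If $y$ ranges over the outcomes at an initial segment of $S$, then $V_K(f)=V_K\big(y\mapsto V_K(f(y,\cdot))\big)$. Positions on which $f$ does not depend may be deleted.
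- **(V3)** Averaging $f$ over some of the positions, with distributions from $K$, does not increase $V_K(f)$.

The first two follow from the definition. For the third, replace $\overline E_K$ by $E_p$ at the position in question, and move $E_p$ inside the upper expectations at later positions by (V1).

A *$K$-supermartingale* is a function $M$ from finite strings to $[0,\infty)$ such that $\overline E_K[M(\sigma\,\cdot)]\le M(\sigma)$ for every string $\sigma$. If $K$ contains a positive $p$, then
$$M(\sigma)\le M(\emptyset)\,p_{\min}^{-|\sigma|}.\tag{1}$$

A function is *lower semicomputable* (l.s.c.) if it is the limit of a computable nondecreasing sequence of rational approximations. Let $M$ be an l.s.c. $K$-supermartingale with $M(\emptyset)\le1$, and let $L\ge1$ be rational. Put $M^{[L]}(\sigma)=1$ if $M$ exceeds $L$ at some prefix of $\sigma$ (possibly $\sigma$ itself), and $M^{[L]}(\sigma)=M(\sigma)/L$ otherwise. Then $M^{[L]}$ is an l.s.c. $K$-supermartingale with values in $[0,1]$, and $M^{[L]}(\emptyset)\le 1/L$.

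## 3 The estimation task

### 3.1 Data generation assumptions

The data are an infinite sequence $X=(x_1,x_2,\dots)$, with prefixes $X_{1:n}$. Before trial $t$, nature chooses a distribution $\pi_t$, possibly in view of earlier outcomes, and $x_t$ is drawn from $\pi_t$. We speak of *independent trials* when the whole sequence $\pi_1,\pi_2,\dots$ is fixed in advance.

A nature is *computable from an oracle $Z$* if $Z$ computes the probability of each finite string to any requested precision. We write $H$ for the halting problem.

### 3.2 Credal sets that fit the data

**Definition 1** *A sequence $X$ is $K$-random if every l.s.c. $K$-supermartingale is bounded on the prefixes of $X$. The credal set $K$ fits $X$ if $X$ is $K^\varepsilon$-random for every $\varepsilon>0$.*

For a coin, these are the notions of Martin-Löf randomness and almost Martin-Löf randomness in [4, 12]. The enlargement by $\varepsilon$ discounts departures from $K$ that vanish in the limit.

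Both notions are preserved when $K$ grows, and every sequence is $\Delta$-random. If nature always chooses from $K$, then $X$ is almost surely $K$-random. Indeed, there are only countably many l.s.c. $K$-supermartingales, and each is almost surely bounded.

The task is to find the *least* credal set that fits $X$, meaning one that fits and is contained in all others that fit.

### 3.3 The sub-sequence estimator

A *selection rule* is a total computable function $s$ from strings to $\{0,1\}$. It selects trial $t$ when $s(X_{1:t-1})=1$. Let $n^s$ be the number of trials selected among the first $n$, and let $r_n^s\in\Delta$ be their relative frequencies. Let $|s|\ge1$ be the length of a shortest binary program for $s$ in a fixed optimal programming system.

We use all rules, but trust a sub-sequence only when it is much longer than the description of its rule:
$$R(X)=\bigcap_{k\ge1}\operatorname{closure}\{r_n^s:\ n^s\ge k|s|\},\qquad C(X)=\operatorname{conv}R(X).\tag{2}$$
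The sets in the intersection are nonempty, compact and nested, so $C(X)$ is a credal set. It is a limiting object, and we do not claim that it can be computed from $X$.

Two examples show the possible situations. For a coin we identify a distribution with its probability of heads.

**Example 1** *Nature alternates the biases 0.6 and 0.4, as in the first example of [3].*

Almost surely $[0.4,0.6]$ fits, and the odd and even trials place both endpoints in $R(X)$. By Theorem 1(a) below, this interval is $C(X)$ and is the least fitting set.

**Example 2** *There is a fixed sequence of biases in $\{0.49,0.5,0.51\}$ whose independent flips almost surely have the following property: an interval fits if and only if it contains $[0.49,0.5]$ or $[0.5,0.51]$.*

These data are consistent with a coin that never favors heads, and also with a coin that never favors tails. Yet they refute the interval $[0.491,0.509]$. The estimator returns $\{0.5\}$, which does not fit, and there is no least fitting set for any other estimator to find. The example is constructed in Section 6.

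## 4 The learning theorem

**Theorem 1 (Least Credal Set Theorem)** *Let $X$ be any sequence.*

*(a) Every credal set that fits $X$ contains $C(X)$.*

*(b) If $X$ does not compute $H$, then $C(X)$ fits $X$. In that case a credal set fits $X$ if and only if it contains $C(X)$.*

**Proof of (a).** Suppose $r\in R(X)\setminus K$, and take $\varepsilon>0$ with $r\notin K^\varepsilon$. By separation there are a rational function $f$ with $|f|\le1$ and a rational $\mu\in(0,1/2]$ such that $\overline E_{K^\varepsilon}[f]\le0$ and $E_r[f]>2\mu$.

For a program $e$, let $M_e(\sigma)$ be the product of $1+\mu f(\sigma_t)$ over the trials of $\sigma$ that $e$ selects. If $e$ fails to return 0 or 1 on some proper prefix of $\sigma$, put $M_e(\sigma)=0$. Then $M=\sum_e4^{-|e|}M_e$ is an l.s.c. $K^\varepsilon$-supermartingale.

For every $k$ there are $s$ and $n$ with $n^s\ge k|s|$ and $E_{r_n^s}[f]\ge2\mu$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
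$$\ln M(X_{1:n})\ \ge\ n^s\mu^2-|s|\ln4\ \ge\ |s|\,(k\mu^2-\ln4).$$
So $M$ is unbounded on $X$, and $K$ does not fit.

**Proof of (b).** Write $C=C(X)$ and fix $\varepsilon>0$. We may assume $C^\varepsilon\ne\Delta$. By separation and compactness there are rational functions $f_1,\dots,f_d$ with $|f_l|\le1$, and a rational $\eta\in(0,1]$, such that
$$E_r[f_l]\le-\eta\quad\text{for all }r\in C\text{ and all }l,\tag{3}$$
and such that the polytope $K=\{p\in\Delta:E_p[f_l]\le0\text{ for all }l\}$ lies in $C^\varepsilon$. It suffices to show that $X$ is $K$-random. Suppose instead that an l.s.c. $K$-supermartingale $M$, with $M(\emptyset)\le1$, is unbounded on $X$.

*Step 1: finite events with short descriptions.* Let $U_{k,n}$ be the set of strings of length $n$ with a prefix at which the $n$th approximation of $M$ exceeds $2^k$. Comparison with $M^{[2^k]}$ gives $V_K(U_{k,n})\le2^{-k}$.

Let $h(k)$ be the least $n$ with $X_{1:n}\in U_{k,n}$. The function $h$ is total and computable from $X$, and $X_{1:n}\in U_{k,n}$ for all $n\ge h(k)$.

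For $k\in H$, let $\tau(k)$ be the running time of the $k$th program. Call $k$ *good* if $k\in H$ and $\tau(k)\ge h(k)$. There are infinitely many good $k$. Otherwise $X$ would decide $H$, up to finitely many exceptions, by running the $k$th program for $h(k)$ steps.

*Step 2: stakes.* For $k\in H$ and $|\sigma|\le\tau(k)$, put
$$Y(\sigma)=2^{-k}+V_K\big(1_{U_{k,\tau(k)}}(\sigma,\cdot)\big).$$
These are positive rationals, computable from $k$. For $|\sigma|<\tau(k)$, the function $g_\sigma(y)=Y(\sigma y)/Y(\sigma)-1$ satisfies $g_\sigma\ge-1$ and $\overline E_K[g_\sigma]=0$. By Farkas' lemma we can compute rationals $\mu_l(\sigma)\ge0$ with
$$g_\sigma\le\sum_l\mu_l(\sigma)f_l.$$
Taking expectations under any $r\in C$ and using (3) gives $\sum_l\mu_l(\sigma)\le1/\eta$.

If $k$ is good, $Y$ grows along $X$ from at most $2^{1-k}$ to more than 1. Since $\ln(1+y)\le y$,
$$(k-1)\ln2\le\sum_l\sum_{t\le\tau(k)}\mu_l(X_{1:t-1})\,f_l(x_t).\tag{4}$$

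*Step 3: selection rules.* Put $w_j=\eta^{-1}(1+\eta/2)^{-j}$ for $j\ge0$. Let $s_{k,l,j}$ select the trial after $\sigma$ when $|\sigma|<\tau(k)$ and $w_{j+1}<\mu_l(\sigma)\le w_j$. This rule is total because $k\in H$. For $k\ge2$ its description length is $O(\log k+\log(j+2))$.

Let $N_{l,j}$ be the number of trials of $X$ that it selects, and let $r_{l,j}$ be their relative frequencies. On these trials $\mu_lf_l\le w_j(f_l+\eta/2)$. So (4) gives
$$(k-1)\ln2\le\sum_{l,j}w_jN_{l,j}\big(E_{r_{l,j}}[f_l]+\eta/2\big),$$
where terms with $N_{l,j}=0$ are omitted. Some term is at least $(k-1)\ln2/\big(d(j+1)(j+2)\big)$. For that term and $k\ge2$,
$$E_{r_{l,j}}[f_l]>-\eta/2,\qquad N_{l,j}\ \ge\ \frac{(k-1)\ln2}{2d\,w_j(j+1)(j+2)}\ \ge\ c\,k\,(j+1),$$
where $c>0$ does not depend on $k$ or $j$.

Thus $N_{l,j}/|s_{k,l,j}|\to\infty$ as $k$ runs through the good numbers. Pass to infinitely many $k$ for which $l$ is constant and the frequencies converge. The limit $r$ belongs to $R(X)$ and has $E_r[f_l]\ge-\eta/2$, contradicting (3). $\square$

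By part (a), $C(X)$ is almost surely contained in any credal set from which nature chooses. The guarantee of [3] therefore survives the passage to all computable rules. Part (b) says that, unless the data compute $H$, these rules miss nothing.

## 5 A game on finitely many trials

We now prepare the converse. We need independent trials that refute one polytope while passing the tests of several others.

Throughout this section, fix polytopes $Q,K_1,\dots,K_m$, a positive rational distribution $p\in\bigcap_iK_i$, and positive rational distributions $q_i\in K_i\setminus Q$. Write $V_i$ for $V_{K_i}$, and $|v|$ for the sum of the coordinates of a vector $v$.

**Lemma 1** *Let $q\notin Q$. There are $\kappa,\xi_0>0$ with the following property. For $0<\xi\le\xi_0$ and $n\ge1$, the set $B\subseteq\Omega^n$ of strings in which each outcome $y$ has relative frequency within $\xi$ of $q(y)$ satisfies*
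$$q^n(B)\ge1-\frac1{\xi^2n},\qquad V_Q(B)\le2^{-\kappa n}.$$

**Proof.** The first bound is Chebyshev's inequality. For the second, choose $|f|\le1$ and $\mu\in(0,1/2]$ with $\overline E_Q[f]\le0$ and $E_q[f]>2\mu$. The function $\prod_t(1+\mu f(x_t))$ has $V_Q$ at most 1. For small $\xi$ it is at least $e^{\mu^2n}$ on $B$. $\square$

### 5.1 The insertion game

A *request* on an ordered set $S$ is a pair $(\nu,W)$. Here $W\subseteq\Omega^S$ is an event, and $\nu$ is a product distribution on $\Omega^S$ with factors in $\{p,q_1,\dots,q_m\}$.

The game begins with $S$ empty. In each round Alice inserts finitely many new positions anywhere in $S$, and makes a request $(\nu,W)$. Bob answers with a function $u=(u_1,\dots,u_m):\Omega^S\to[0,\infty)^m$. His answer must be pointwise at least his previous one (initially zero), and must satisfy
$$E_\nu\big[1_W\,|u|\big]\ge1.\tag{5}$$
Earlier functions and events are understood not to depend on newly inserted positions.

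Informally, $\nu$ is a proposed behavior of nature, $W$ is evidence against $Q$, and $u_i$ is the capital of a test of $K_i$.

Alice's *cost* is $V_Q(A)$, where $A$ is the union of the events requested so far. The *error* of a request is $1-\nu(W)$. Bob's *value* is the vector $v=(V_1(u_1),\dots,V_m(u_m))$.

A *$(\lambda,c,\eta)$-strategy* for Alice uses a bounded number of rounds and positions, keeps the cost at most $c$ and all errors at most $\eta$, and ends with $\lambda\cdot v\ge1$ however Bob answers. Smaller weights $\lambda_j$ give a stronger guarantee.

### 5.2 Reducing the weights

In this subsection assume $p\in Q$. Take $\kappa$ and $\xi_0$ from Lemma 1, valid for all the $q_i$. Fix an integer $D\ge3/\kappa$, and then $\xi\in(0,\xi_0]$ so small that
$$2\xi D\sum_y\Big|\log_2\frac{p(y)}{q_i(y)}\Big|\le\frac1{4m}\quad\text{for all }i.\tag{6}$$

The next lemma reduces one weight greatly, at a much smaller expense to the others.

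**Lemma 2** *There is a constant $\gamma$ such that the following holds for all sufficiently large integers $\ell$, with $\Lambda=2^{\ell/(2m)}$. Suppose Alice has a $(\lambda,c,\eta)$-strategy, where all $\lambda_j\ge1$ and $\lambda_i\le2^{2\ell}$. Then she has a $(\lambda',2c,\eta+\gamma/\ell)$-strategy, where*
$$\lambda'_i=\Lambda,\qquad\lambda'_j=\Lambda\lambda_j\quad(j\ne i).$$

**Proof.** Let $n=D\ell$, and let $B\subseteq\Omega^n$ be the set of Lemma 1 for $q=q_i$. Take $\ell$ large enough that $B\ne\emptyset$ and $\Lambda\ge2$. Put
$$\alpha=1-q^n(B),\qquad\beta=V_Q(B),\qquad\rho=\min_{x\in B}\frac{p^n(x)}{q^n(x)}.$$
Then $\alpha=O(1/\ell)$ and $p^n(B)\le\beta\le2^{-3\ell}$. By (6), the ratio $p^n/q^n$ varies on $B$ by a factor of at most $2^{\ell/(4m)}$. Hence
$$p^n(B)\le\rho\,2^{\ell/(4m)}.\tag{7}$$

*An attempt.* Alice inserts a block of $n$ positions, with outcome $x$. She then runs the given strategy on new positions after the block, with outcome $z$. Whenever that strategy requests $(\nu,W)$, she requests $(q^n\otimes\nu,\ B\times W)$. She passes Bob's answer $u$ back to the strategy as
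$$\tilde u(z)=\sum_{x\in B}q^n(x)\,u(x,z).$$
These answers are legal. So the final value $\tilde v$ of $\tilde u$ satisfies $\lambda\cdot\tilde v\ge1$. By (V2), the attempt costs at most $\beta c$.

The attempt is a *failure* if $\lambda_i\tilde v_i>1/2$, and a *success* otherwise. Alice will arrange failures so that they add to Bob's $i$th coordinate while costing her almost nothing. She will arrange successes on disjoint branches, so that they add to Bob's other coordinates while she pays for only one of them.

*The recursion.* Put $N=\lceil2/(\rho\Lambda)\rceil$ and $F=2^{2\ell+1}$. For $0\le a\le N$ and $0\le b\le F$ we construct a strategy $\mathcal T_{a,b}$ with
$$\text{cost}\le c(1+b\beta),\qquad\text{errors}\le\eta+\alpha+a\,p^n(B),\qquad\lambda'\cdot v\ge g_{a,b}:=\frac aN+\frac bF-1.\tag{8}$$
Note that $g_{a,b}\le1$. We use induction on $a+b$. If $a=0$ or $b=0$, then $g_{a,b}\le0$ and Alice does nothing. Otherwise she makes an attempt. Let $u^0$ and $v^0$ be Bob's function and value at its end.

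*After a failure.* Since $q\in K_i$, properties (V1) and (V3) give $v_i^0\ge\tilde v_i>1/F$. If $|v^0|\ge1$, Alice stops, and (8) holds.

Otherwise she runs $\mathcal T_{a,b-1}$ on new positions placed *before* all existing ones, with outcome $y$. She extends each request by using $p$, and imposing no condition, at the old positions. She passes back
$$\hat u_j(y)=\frac{V_j(u_j(y,\cdot))-v_j^0}{1-|v^0|}.$$
These functions are nonnegative because $u\ge u^0$, and they do not decrease from round to round. They satisfy (5) because $V_j(u_j(y,\cdot))$ is at least the $p$-average of $u_j(y,\cdot)$.

Let $\hat v$ be their final value. By (V2), $v=v^0+(1-|v^0|)\hat v$. Since $g_{a,b-1}\le1$ and all $\lambda'_j\ge1$,
$$\lambda'\cdot v\ \ge\ g_{a,b-1}+\lambda'\cdot v^0-|v^0|\ \ge\ g_{a,b-1}+(\Lambda-1)v_i^0\ \ge\ g_{a,b}.$$
By subadditivity the cost is at most $\beta c+c(1+(b-1)\beta)$. The errors obey (8).

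*After a success.* Alice runs $\mathcal T_{a-1,b}$ on new positions placed *after* all existing ones, with outcome $y$. She extends each request by using $p$ at the old positions and adding the condition $x\notin B$. This raises its error by at most $p^n(B)$. She passes back the legal answers
$$\hat u(y)=E\big[1_{\{x\notin B\}}\,u(x,z,y)\big],$$
where $x$ and $z$ are averaged under $p$. Let $\hat v$ be their final value.

Split the $p$-average over the block according to whether $x\in B$. By (V1)–(V3),
$$v_j\ \ge\ \sum_{x\in B}p^n(x)\,V_j(u_j^0(x,\cdot))+\sum_{x\notin B}p^n(x)\,V_j(u_j(x,\cdot,\cdot))\ \ge\ \rho\,\tilde v_j+\hat v_j.$$
A success has $\sum_{j\ne i}\lambda_j\tilde v_j\ge1/2$. Therefore
$$\lambda'\cdot v\ge\rho\Lambda/2+g_{a-1,b}\ge g_{a,b}.$$
For $x\in B$, the section of $A$ at $x$ has $V_Q$ at most $c$. For $x\notin B$, it has $V_Q$ at most $c(1+b\beta)$. By (V2), the cost is at most the larger of the two. This proves (8).

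*Conclusion.* Take $\mathcal T_{N,F}$. It makes boundedly many attempts, and $g_{N,F}=1$. Its cost is at most $2c$, since $F\beta\le1$. By (7),
$$N\,p^n(B)\le2^{1-\ell/(4m)}+2^{-3\ell},$$
so its errors are at most $\eta+O(1/\ell)$. $\square$

**Lemma 3** *For every $\eta>0$ there is $\theta>0$ with the following property. For every $c>0$, Alice has a bounded strategy with cost at most $c$ and errors at most $\eta$ that forces $|v|\ge\theta$.*

**Proof.** Suppose a strategy forces $|v|\ge2^{-\ell}$, so that all weights may be taken equal to $2^\ell$. Apply Lemma 2 with this $\ell$ for $i=1,\dots,m$ in turn. The weights stay at most $2^\ell\Lambda^m\le2^{2\ell}$, and at the end each is at most $\Lambda^m=2^{\ell/2}$. This *pass* gives a strategy forcing $|v|\ge2^{-\ell/2}$. It multiplies the cost bound by $2^m$ and adds $m\gamma/\ell$ to the error bound.

To begin, let $\ell=2^k$ and $n=\lfloor\ell/\log_2(1/p_{\min})\rfloor$. Alice makes the single request $(q_1^n,B)$, with $B$ as in Lemma 1. Every string of length $n$ has $p^n$-probability at least $2^{-\ell}$. So (5) forces $|v|\ge E_{p^n}|u|\ge2^{-\ell}$.

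Now make passes with $\ell=2^k,2^{k-1},\dots,2^{k_0+1}$. The resulting strategy forces $|v|\ge\theta:=2^{-2^{k_0}}$. Its cost is at most $2^{mk-\kappa n}$, and its errors are at most $1/(\xi^2n)+m\gamma2^{-k_0}$. First choose $k_0$ so large that Lemma 2 applies and $m\gamma2^{-k_0}\le\eta/2$. Then choose $k$ large. Since $n$ grows exponentially in $k$, both bounds are met. $\square$

### 5.3 A fixed set of positions

Trials cannot really be inserted into a sequence. Alice can obtain the same effect by using trials that Bob has so far almost ignored. We no longer assume $p\in Q$.

In the *fixed game* with parameters $n,t,\eta,\delta$, the positions are $1,\dots,n$. Alice makes requests with errors at most $\eta$, and must keep her cost at most $\delta$. Bob's answers take values in $[0,1]^m$, must not decrease, and must satisfy
$$\sum_iV_i(u_i)\le t\qquad\text{and}\qquad E_\nu|u|\ge t+\eta.\tag{9}$$
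Alice wins when Bob has no legal answer.

**Lemma 4** *For all $t\ge0$ and $\eta,\delta>0$, there is an $n$ for which Alice wins the fixed game in a bounded number of rounds.*

**Proof.** If $p\notin Q$, she requests $(p^n,B)$, with $B$ from Lemma 1 and $n$ large. Bob cannot answer, because $E_{p^n}|u|\le\sum_iV_i(u_i)$. So assume $p\in Q$.

*Step 1: with insertions.* Allow insertions for now, and weaken the second condition in (9) to $E_\nu|u|\ge t+\eta/2$. Take $\theta$ from Lemma 3 for the error bound $\eta/(4m)$. Choose an integer $T>4t/(\eta\theta)$, and take the strategy of that lemma with cost $\delta/T$.

Alice runs it $T$ times, each time on new positions before all existing ones. She extends its requests by $p$, with no condition, at the old positions. If Bob's value at the start of a run is $v^0$, she passes back
$$\hat u_j(y)=\frac4\eta\Big(V_j(u_j(y,\cdot))-v_j^0\Big).$$
The quantity in parentheses lies in $[0,1]$, and $|v^0|\le t$. Hence
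$$E_\nu\big[1_W|\hat u|\big]\ge\frac4\eta\Big(t+\frac\eta2-t-m\cdot\frac\eta{4m}\Big)=1,$$
so these answers are legal. Each completed run raises $|v|$ by at least $\eta\theta/4$. Bob cannot complete all $T$ runs while keeping $|v|\le t$. Alice therefore wins, at cost at most $\delta$. Let $J$ bound the number of positions she inserts.

*Step 2: removing the insertions.* Put $\zeta=\eta/(2mJ)$. Alice simulates Step 1, assigning the inserted positions, one at a time and with their order preserved, to positions in $\{1,\dots,n\}$. Let $S$ be the set assigned so far, with $|S|<J$, and let $u$ be Bob's latest answer. Conditional expectations below are under $p^n$. For $h\notin S$ put
$$d_{i,h}=E[u_i\mid x_S,x_h]-E[u_i\mid x_S].$$
For fixed $i$, these are the projections of $u_i$ onto mutually orthogonal subspaces of $L^2(p^n)$. So $\sum_h\|d_{i,h}\|_2^2\le1$.

Call $h$ *bad* if $\max|d_{i,h}|>\zeta$ for some $i$. In that case $\|d_{i,h}\|_2^2>\zeta^2p_{\min}^J$. Thus at most $b=\lceil m/(\zeta^2p_{\min}^J)\rceil$ positions are bad, whatever $n$ is.

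Define $G_0=0$ and $G_k=2G_{k-1}+b+1$, and take $n=G_J$. Alice keeps at least $G_{J-|S|}$ free positions in each gap of $S$, including the two end gaps. When Step 1 inserts a position into a gap, at least $b+1$ choices preserve this property. She takes one that is not bad.

She transfers each request by using $p$, and imposing no condition, outside $S$. Costs and errors are unchanged. She passes Bob's answers back to Step 1 as
$$\bar u_i=\max\big\{0,\ E[u_i\mid x_S]-(J-|S|)\zeta\big\}.$$
These functions do not decrease. An insertion lowers the conditional expectation by at most $\zeta$ and lowers the subtracted term by $\zeta$, while a new answer can only raise $u_i$. Also $V_i(\bar u_i)\le V_i(u_i)$ by (V3), and
$$E_\nu|\bar u|\ge E_\nu|u|-mJ\zeta\ge t+\eta/2.$$
Legal answers in the fixed game thus give legal answers in Step 1, and Alice wins. $\square$

**Lemma 5** *There is an algorithm whose input consists of the rational data $Q,K_i,p,q_i,t,\eta,\delta$ and programs for l.s.c. functions $u_1,\dots,u_m$ from strings to $[0,1]$. It computes an integer $n$ and enumerates a set $A\subseteq\Omega^n$ with $V_Q(A)\le\delta$. If the restrictions to $\Omega^n$ satisfy $\sum_iV_i(u_i)\le t$, then some product $\nu$ with factors in $\{p,q_1,\dots,q_m\}$ satisfies*
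$$\nu(A)\ge1-\eta,\qquad E_\nu|u|\le t+2\eta.$$
*Such a $\nu$ can be found from the input with oracle $H$.*

**Proof.** Restrict Bob's values to a finite rational grid in $[0,1]$ of mesh at most $\eta/m$. For a given $n$ and a given bound on the number of rounds, the fixed game is then finite and has decidable rules. By Lemma 4, exhaustive search finds an $n$ and a winning strategy.

Play this strategy. After each request, wait until the approximations of $u$, rounded down to the grid, form a legal answer. Let $A$ be the union of the requested events. Then $V_Q(A)\le\delta$ whatever the programs do.

Some request $(\nu,W)$ is never answered, and $H$ can tell which one. If $\sum_iV_i(u_i)\le t$, the rounded approximations always satisfy the first condition in (9). They must therefore always violate the second, and in the limit $E_\nu|u|\le t+2\eta$. $\square$

## 6 Independent trials without a least credal set

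**Theorem 2 (Realization Theorem)** *Let $\mathcal G$ be a nonempty family of polytopes, any finitely many of which share a positive distribution. There are positive rational distributions $\pi_1,\pi_2,\dots$, each belonging to a member of $\mathcal G$, such that independent trials $x_t\sim\pi_t$ almost surely have both of these properties:*

*(i) $X$ is $K$-random for every $K\in\mathcal G$.*

*(ii) $X$ is not $Q$-random for any polytope $Q$ that contains a positive distribution and contains no member of $\mathcal G$.*

*If $\mathcal G$ is finite, the sequence $(\pi_t)$ can be taken computable from $H$.*

**Proof.** List the pairs $(K_j,M_j)$ in which $K_j\in\mathcal G$ and $M_j$ is an l.s.c. $K_j$-supermartingale with $M_j(\emptyset)\le1$. List also the polytopes $Q_j$ described in (ii). Such polytopes exist, since at most one singleton belongs to $\mathcal G$. In both lists, repeat every entry infinitely often.

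*Tests against the polytopes $Q$.* An *instance* is an input to Lemma 5 without $\delta$, together with a natural number $a$. Number the instances effectively by $e=1,2,\dots$. Run instance $e$ with $\delta=4^{-e}$, obtaining $n_e$ and $A_e$.

Let $Q$ be the polytope of instance $e$. Let $Y_e(\sigma)$ be the value under $V_Q$, given the prefix $\sigma$, of the event that trials $a+1,\dots,a+n_e$ fall in $A_e$. This is a $Q$-supermartingale, l.s.c. uniformly in $e$, with $Y_e(\emptyset)\le4^{-e}$.

For a polytope $Q$ containing a positive distribution, let $Y_Q=\sum2^eY_e$, summed over the instances whose polytope is $Q$. By (1) the sum is finite everywhere. So $Y_Q$ is an l.s.c. $Q$-supermartingale.

*Construction.* We proceed in stages. Before stage $j$ we have fixed the first $a_j$ trial distributions, with product law $P_j$; initially $a_1=0$. We also have l.s.c. $K_i$-supermartingales $\bar M_i$ for $i<j$, with values in $[0,1]$, such that
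$$\sum_{i<j}E_{P_j}\big[\bar M_i(X_{1:a_j})\big]\le2-4\cdot2^{-j}.\tag{10}$$

Choose a positive rational $p\in K_1\cap\dots\cap K_j$. For each $i\le j$ choose a positive rational $q_i\in K_i\setminus Q_j$. A vertex of $K_i$ outside $Q_j$ will do, moved slightly toward $p$ if it is not positive.

Put $\bar M_j=M_j^{[L]}$ with $L=2^jp_{\min}^{-a_j}$. By (1), $\bar M_j\le2^{-j}$ on strings of length $a_j$. Define l.s.c. functions
$$u_i(x)=\sum_{\sigma\in\Omega^{a_j}}P_j(\sigma)\,\bar M_i(\sigma x),\qquad i\le j.$$
By (V1) and (10), their restrictions to any $\Omega^n$ satisfy
$$\sum_iV_{K_i}(u_i)\le t:=2-3\cdot2^{-j}.$$

These data, with $Q=Q_j$, $\eta=2^{-j-1}$ and $a=a_j$, form an instance $e_j$. Take $\nu$ from Lemma 5, and append its factors to the sequence of trial distributions. Since $t+2\eta=2-4\cdot2^{-(j+1)}$, inequality (10) holds at the next stage.

*Verification of (i).* By (10) and Fatou's lemma, almost surely
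$$\liminf_{j\to\infty}\ \sum_{i<j}\bar M_i(X_{1:a_j})<\infty.$$
Suppose $X$ is not $K$-random for some $K\in\mathcal G$. Then infinitely many of the $M_i$ are unbounded on $X$, and each corresponding $\bar M_i$ is eventually equal to 1 along $X$. The displayed sums then tend to infinity. This has probability zero.

*Verification of (ii).* The trials added at stage $j$ fall in $A_{e_j}$ with probability at least $1-2^{-j-1}$. By the Borel–Cantelli lemma, almost surely they do so for all large $j$. For these $j$ we have $Y_{Q_j}(X_{1:a_{j+1}})\ge2^{e_j}$. The $e_j$ are distinct and each $Q$ is listed infinitely often, so $Y_Q$ is unbounded on $X$.

*Computability.* Let $\mathcal G$ be finite. The list $(Q_j)$ can be made computable. So can the list $(K_j,M_j)$, as follows. Given $K\in\mathcal G$ and a program producing nondecreasing, finitely supported rational approximations, replace each approximation by the least $K$-supermartingale above it, found by backward induction. Stop updating if the initial value would exceed 1. The limit is finite by (1), and every l.s.c. $K$-supermartingale with initial value at most 1 arises in this way.

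All other choices are computable, except that of $\nu$, which uses $H$. $\square$

For finite $\mathcal G$, the theorem shows that almost surely
$$K\text{ fits }X\iff K\text{ contains a member of }\mathcal G,\tag{11}$$
simultaneously for all credal sets $K$. One direction follows from (i). For the other, if $K$ contains no member, neither does $K^\varepsilon$ for small $\varepsilon$. Then (ii) applies to a polytope between $K^{\varepsilon/2}$ and $K^\varepsilon$.

Example 2 is the case $\mathcal G=\{[0.49,0.5],[0.5,0.51]\}$. There $p=0.5$, and every $q_i$ is an endpoint of one of the intervals.

**Corollary 1** *For a family $\mathcal F$ of credal sets, the following are equivalent.*

*(a) $\mathcal F$ is the family of sets that fit some sequence.*

*(b) $\mathcal F$ is nonempty, closed in the Hausdorff metric and closed under passing to larger credal sets, and its members have a common point.*

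*(c) For some independent trials with positive trial distributions, $\mathcal F$ is almost surely the family of sets that fit $X$.*

*Suppose these conditions hold and every member of $\mathcal F$ contains a member lying inside a given credal set $K_0$. Then for any $\varepsilon_0>0$ the trial distributions in (c) can be taken in $K_0^{\varepsilon_0}$.*

**Proof.** Clearly (c) implies (a). Assume (a). Theorem 1(a) supplies a common point. If $K_n\to K$, then $K_n^{\varepsilon/2}\subseteq K^\varepsilon$ for large $n$, which gives closedness. The rest of (b) was noted in Section 3.2.

Assume (b), and take $K_0=\Delta$ if no other set is given. Let $\mathcal G$ consist of the polytopes inside $K_0^{\varepsilon_0}$ that contain $K^\varepsilon$ for some $K\in\mathcal F$ and some $\varepsilon>0$. Then $\mathcal G\subseteq\mathcal F$. Finitely many members of $\mathcal G$ share a neighborhood of the common point, so Theorem 2 applies.

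If $K\in\mathcal F$, every $K^\varepsilon$ contains a member of $\mathcal G$, and $K$ fits by (i). If $K\notin\mathcal F$, then $K^\varepsilon\notin\mathcal F$ for small $\varepsilon$. A polytope between $K^{\varepsilon/2}$ and $K^\varepsilon$ then contains no member of $\mathcal G$, and $K$ does not fit by (ii). $\square$

## 7 The threshold theorem for convex sets of distributions

The two directions meet exactly.

**Theorem 3 (Threshold Theorem)** *Let $\Omega$ be finite, with at least two outcomes. For an oracle $Z$, the following are equivalent.*

*(a) $Z$ does not compute the halting problem.*

*(b) For every nature computable from $Z$, almost surely $C(X)$ is the least credal set that fits $X$.*

*(c) For all independent trials computable from $Z$, there is positive probability that $X$ has a least fitting credal set.*

**Proof.** Assume (a), and let $P$ be the law of a nature computable from $Z$. By Theorem 1, it suffices to show that almost surely $X$ does not compute $H$. We use the majority vote argument of [6, 13].

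If the claim fails, one oracle machine computes $H$ from $X$ with positive probability. By Lévy's zero–one law, there is a string $\sigma$ with $P(\sigma)>0$ given which this probability exceeds $1/2$. For each input $k$, the oracle $Z$ can approximate from below the conditional probability of each output of the machine. Exactly one output has conditional probability above $1/2$, and it says correctly whether $k\in H$. So $Z$ computes $H$, a contradiction. This proves (b).

Clearly (b) implies (c).

Finally, suppose $Z$ computes $H$. Let $\mathcal G$ consist of two polytopes that share a positive distribution, with neither containing the other. Theorem 2 gives independent trials computable from $Z$. By (11), almost surely both polytopes are minimal fitting sets, so no least one exists. Thus (c) fails. $\square$

## 8 Comparison with earlier work

### 8.1 Estimators based on sub-sequences

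Cozman and Chrisman [3] prove that finitely many selection rules give an estimate that is asymptotically inside the generating set. Fierens, Rêgo and Fine [7] study rules of bounded complexity and the conditions under which they reveal a set of measures. Weighing the length of a sub-sequence against the complexity of its rule goes back to Kolmogorov [9]. Estimator (2) combines these ideas, and Theorem 1(a) is a standard betting argument.

The contribution of Theorem 1 is part (b): with no assumption on how the data were generated, the estimate is itself a model of the data unless the data compute $H$. Two familiar techniques enter its proof. Sorting stakes to obtain selection rules is related to arguments in [1, 14]. Freezing an enumeration at the halting time of a program is a standard device in the study of Turing incomplete random sequences; see [8].

### 8.2 Smallest intervals

De Cooman and De Bock [4] and Persiau, De Bock and de Cooman [12] prove that smallest intervals exist for several weaker notions of randomness. General finite outcome spaces are considered, for computable randomness, in [11]. For Martin-Löf randomness, [12, Proposition 4] covers every binary sequence that is random for a computable precise forecasting system, and the general case is stated there as open.

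Theorem 3 extends the almost sure form of that proposition to natures computable from any oracle that does not compute $H$, and shows that no further oracle can be added. Theorem 2 answers the general question negatively. The failure occurs with probability one, under independent flips of a nearly fair coin.

### 8.3 Restricted betting strategies

Muchnik [10] discovered that l.s.c. betting strategies cannot always be split into restricted ones. Barmpalias and Liu [2, Theorem 1.2] construct a sequence that is not Martin-Löf random for the fair coin, although no l.s.c. supermartingale that always favors the same outcome succeeds on it. In our terms their sequence is random for $[0,1/2]$ and $[1/2,1]$ but not for $\{1/2\}$. This already shows that exact randomness is not preserved under intersection. It does not decide whether $\{1/2\}$ fits their sequence.

Our use of a finite game follows these works, and the orthogonality argument in Lemma 4 is akin to the variance analysis in [2]. Two further requirements call for the strategy of Section 5. Alice's cost is measured by a set $Q$ that may nearly contain every $K_i$. Also, she must win with a product distribution, without control over individual outcomes.

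## 9 Conclusion

On a finite outcome space, the most informative credal set sought by Cozman and Chrisman exists, in the sense of Definition 1, whenever the data do not compute the halting problem. Their sub-sequence method, extended to all computable rules, then identifies it. This holds almost surely for every nature computable from an oracle that does not compute the halting problem, including natures that are adaptive or not computable. The set recovered is the least one that accounts for the observations, and it may be smaller than the set nature actually uses.

The restriction on the oracle cannot be weakened, and neither independence nor small imprecision can replace it. Once nature has access to the halting problem, the data can almost surely support several incomparable minimal credal sets while refuting their intersection.
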